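\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}

\title{Perturbed Circumcentered-Reflection Methods for Two Nearly Tangent Strongly Convex Sets:\\
Sharp Termination Times for Small Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perturbed relaxed successive centralized circumcentered-reflection method (PRScCRM) of Guigues, Behling, and Henarejos is designed to solve convex inequalities in finitely many steps, with a relaxation parameter $\lambda\in(0,9/8)$. We determine the order of its worst-case termination time for two nearly tangent sets. The constraints are obtained by subtracting a small $\delta>0$ from any externally tangent pair of smooth strongly convex constraints. The perturbations are $\nu/(k+1)^r$ with $0<r\le1$ and $0<\nu\le\delta$, and the starting point ranges over a fixed ball about the contact point. For constant $\lambda$, the worst-case time is $\Theta(\log(1/\nu))$ if $\lambda<1$ and $\Theta(\delta^{-1}\log(1/\nu))$ if $\lambda\ge1$. The gap is exponential when $\nu=\delta$. For $\lambda>1$, and for the earlier method PACA, the lower bound holds on an open set of starting points independent of $\delta$ and $\nu$. Changing the definition of one halfspace restores the logarithmic bound for all $\lambda\in(0,9/8)$. Examples with balls show that the logarithmic bound for PRScCRM extends neither to three constraints nor to $\nu$ much larger than $\delta$.
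\end{abstract}

\section{Introduction}

The convex feasibility problem asks for a point in $C=\bigcap_iC_i$, where $C_i=\{x\in\R^n:f_i(x)\le0\}$ and each $f_i$ is convex. Under Slater's condition, projection methods can be made to reach $C$ in finitely many steps by tightening the constraints to $f_i(x)+\eta_k\le0$, with $\eta_k$ decreasing slowly to zero. The number of steps may nevertheless be large, especially when two boundaries meet at a small angle and the iterates zigzag between them.

Guigues, Behling, and Henarejos \cite{GBH} combine this perturbation with a relaxed centralized circumcenter step. Their method, PRScCRM, terminates under Slater's condition and an error-bound hypothesis when the perturbations are nonsummable and the relaxation parameters lie in a compact subset of $(0,9/8)$ \cite[Theorem~8]{GBH}. That theorem gives no iteration count and does not distinguish under-relaxation from over-relaxation. Their experiments on two ellipsoids suggest that all variants avoid zigzagging at small angles. However, on one instance with five balls, two of them nearly tangent, the unrelaxed and under-relaxed variants stop after $11$ and $15$ iterations, while the over-relaxed variant and the perturbed approximate circumcenter algorithm (PACA) \cite{PACA} reach the limit of $10\,000$ \cite[Table~4]{GBH}.

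We determine how far the termination theorem can be improved to a bound that is insensitive to the angle. Take two smooth strongly convex functions whose zero sublevel sets are externally tangent, and subtract a small $\delta>0$ from both. The Slater margin is then $\delta$. For unit balls, the boundaries now meet at the angle $2\arctan\sqrt\delta$. We use the schedule $\eta_k=\nu/(k+1)^r$, $0<r\le1$, proposed in \cite{GBH}, with $\nu\le\delta$ so that every tightened problem is feasible. For constant $\lambda$, the worst termination time over a fixed ball about the contact point is
\[
\Theta\Bigl(\log\frac1\nu\Bigr)\quad\text{if }0<\lambda<1,
\qquad\qquad
\Theta\Bigl(\frac1\delta\log\frac1\nu\Bigr)\quad\text{if }1\le\lambda<\frac98 .
\]
This holds for every tangent pair in every dimension $n\ge2$. For $\lambda>1$ the slow starting points include a fixed open set, on which PACA obeys the same lower bound. For $\lambda=1$ the slow starting points that we construct depend on $\delta$ and $\nu$.

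The cause is that PRScCRM ignores a constraint whenever the iterate satisfies its tightened form. An over-relaxed projection lands inside the tightened set. The next step is therefore a projection onto the other constraint alone, and no circumcenter acceleration takes place. For $\lambda=1$, the decrease of $\eta_k$ can have the same effect. Our upper bound, valid for any two smooth strongly convex constraints with feasible tightened problems, shows that this is the only obstruction, and it leads to a simple repair.

Section~\ref{sec:prelim} recalls the methods and earlier work. Section~\ref{sec:upper} proves the logarithmic bound and justifies the repair. Section~\ref{sec:lower} proves the lower bounds and the matching estimates. Section~\ref{sec:examples} treats large perturbations and three sets, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $P_A$ for the projection onto a closed convex set $A$ and $R_A=2P_A-I$ for the reflection. Except in Proposition~\ref{prop:three}, there are two constraints. They are differentiable and, for some $0<\mu\le L$,
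\begin{equation}\label{smooth}
\frac\mu2\|y-x\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac L2\|y-x\|^2,
\qquad x,y\in\R^n .
\end{equation}
Put $\kappa=L/\mu$. It is standard \cite[Section~2.1]{Nesterov} that $\nabla f_i$ is $L$-Lipschitz and
\begin{equation}\label{gradbounds}
2\mu\bigl(f_i(x)-\min f_i\bigr)\le\|\nabla f_i(x)\|^2\le2L\bigl(f_i(x)-\min f_i\bigr).
\end{equation}
Let $F=\max_if_i$ and $a_+=\max\{a,0\}$. The sequence $(\eta_k)_{k\ge0}$ is positive and nonincreasing, and
\[
C_i^k=\{x:f_i(x)+\eta_k\le0\},\qquad C^k=\bigcap_iC_i^k,\qquad\text{so that}\quad C^k\subseteq C^{k+1}\subseteq C .
\]
The following standard error bound does not involve the Slater margin.

\begin{lemma}[Quadratic error bound]\label{lem:eb}
If $C^k\ne\varnothing$, then $\mu\dist(x,C^k)^2\le2(F(x)+\eta_k)_+$ for all $x$.
\end{lemma}

\begin{proof}
Let $x\notin C^k$, $p=P_{C^k}(x)$, and $0<\tau\le1$. The point $p+\tau(x-p)$ is outside $C^k$. Since $F$ is $\mu$-strongly convex and $F(p)+\eta_k\le0$, we get
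$0<\tau(F(x)+\eta_k)-\frac\mu2\tau(1-\tau)\|x-p\|^2$. Divide by $\tau$ and let $\tau\to0$.
\end{proof}

\subsection{Perturbed Circumcentered-Reflection Methods}

Circumcentered reflections were introduced in \cite{CRM}, centralized in \cite{cCRM}, and applied to successive pairs of sets in \cite{ScCRM}. At a tangency, alternating projections can converge sublinearly \cite{BLY}, whereas circumcenter methods with exact projections converge linearly in certain examples \cite{Aref,Bello}. Finite termination through perturbed subgradient projections goes back at least to \cite{IM,DPI}. A general framework is given in \cite{KRZ}, and PACA \cite{PACA} brought the idea to circumcenters. We know of no earlier sharp iteration count for PRScCRM on nearly tangent sets.

Two parts of our analysis adapt known ideas. Steps that satisfy all linearized constraints are the basis of Newton methods for inequalities \cite{Robinson}, and our estimate for such steps is in the spirit of Polyak's analysis of a single strongly convex function \cite{Polyak}. To deduce termination, we compare a geometrically decreasing distance with $\eta_k$, as in \cite{PACA,GBH}.

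We now state PRScCRM \cite[Algorithm~3]{GBH}. At $z^k\notin C$, put
\begin{equation}\label{defH}
l_i^k(x)=f_i(z^k)+\langle\nabla f_i(z^k),x-z^k\rangle+\eta_k,
\qquad
H_i^k=\begin{cases}\{x:l_i^k(x)\le0\},&z^k\notin C_i^k,\\ \R^n,&z^k\in C_i^k.\end{cases}
\end{equation}
Let $\ell(k)$ maximize $f_i(z^k)$, let $A_k=H^k_{\ell(k)}$, and let $B_k=H_j^k$ for the other index $j$. Set $y=P_{B_k}P_{A_k}(z^k)$ and $\bar z=\frac12(y+P_{A_k}(y))$. The point $T_k(z^k)$ is the circumcenter of $\bar z$, $R_{A_k}(\bar z)$, and $R_{B_k}(\bar z)$, that is, the point of their affine hull equidistant from them. The update is
\begin{equation}\label{iter}
z^{k+1}=z^k+\lambda_kd^k,\qquad d^k=T_k(z^k)-z^k,\qquad \theta\le\lambda_k\le\tfrac98-\theta,
\end{equation}
for a fixed $\theta>0$. We write $\psi_k=F(z^k)+\eta_k$. The \emph{termination time} $\NN(z^0)$ is the first $k$ with $z^k\in C$.

\begin{definition}[Single and double steps]
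Step $k$ is \emph{single} if $B_k=\R^n$, and \emph{double} otherwise.
\end{definition}

\begin{lemma}[Descent; Lemma~2.6 in \cite{cCRM} and Section~5.1 in \cite{GBH}]\label{lem:descent}
If $A_k$ and $B_k$ are closed convex sets with a common point, then \eqref{iter} is well defined and
\[
\|z^{k+1}-s\|^2\le\|z^k-s\|^2-\theta^2\|d^k\|^2\qquad\text{for all }s\in A_k\cap B_k .
\]
\end{lemma}

By convexity $C^k\subseteq A_k\cap B_k$, so the estimate applies to every $s\in C^k$. For halfspaces, the step has an explicit form.

\begin{lemma}[The step for halfspaces]\label{lem:half}
Let $A_k$ be a halfspace with $z^k\notin A_k$, let $B_k$ be a halfspace or $\R^n$, and let $A_k\cap B_k\ne\varnothing$. Then $T_k(z^k)\in A_k\cap B_k$, and $d^k$ lies in the span of the normals. If $B_k=\R^n$, then $T_k(z^k)=P_{A_k}(z^k)$. If $z^k\notin B_k$ and the outer normals have negative inner product, then $T_k(z^k)\in\partial A_k\cap\partial B_k$.
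\end{lemma}

\begin{proof}
If $y\in A_k$, then $\bar z$ and both reflections equal $y$, so $T_k(z^k)=y$. This includes the case $B_k=\R^n$. If $y\notin A_k$, then $y\in\partial B_k$ and the outer normals have negative inner product. Hence $\bar z$ is outside both halfspaces. A point equidistant from $\bar z$ and its two mirror images lies on both boundaries. In either case, every point constructed differs from $z^k$ by a combination of the normals. Under the hypotheses of the last assertion, $P_{A_k}(z^k)\notin B_k$ and therefore $y\notin A_k$.
\end{proof}

For two constraints, PACA \cite[Algorithm~3.1]{PACA} is the iteration
\begin{equation}\label{paca}
z^{k+1}=z^k-\frac{\|v_1\|^2+\|v_2\|^2}{\|v_1+v_2\|^2}(v_1+v_2),
\qquad
v_i=\frac{(f_i(z^k)+\eta_k)_+}{\|\nabla f_i(z^k)\|^2}\nabla f_i(z^k).
\end{equation}
For $s\in C^k$, convexity gives $\langle v_1+v_2,z^k-s\rangle\ge\|v_1\|^2+\|v_2\|^2$. Thus \eqref{paca} is a projection onto a halfspace containing $C^k$, and it does not increase the distance to any point of $C^k$.

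\section{Termination Analysis for Two Strongly Convex Constraints}\label{sec:upper}

The next theorem bounds the running time in terms of the number of indices at which a projection can overshoot into the next tightened set, namely
\[
E_N=\#\{k<N:\lambda_k\eta_k>\eta_{k+1}\}.
\]
Assume that $C^0\neq\varnothing$. Put $m_i=-\min f_i>0$ and
\[
\sigma=\Bigl(\kappa\,\frac{\max\{m_1,m_2\}}{\min\{m_1,m_2\}}\Bigr)^{1/2},
\qquad Q=2\sigma+4\kappa,
\qquad M=\max\{\psi_0,m_1,m_2\}.
\]
These quantities describe the individual constraints and the starting point. They do not deteriorate as the overlap of the sets shrinks.

\begin{theorem}[Angle-independent iteration bound]\label{thm:upper}
Assume \eqref{smooth}, \eqref{iter}, and $C^0\ne\varnothing$. Suppose that $z^0,\dots,z^N\notin C$, and let $\Lambda=\log(8\kappa M/\eta_N)$.
\begin{itemize}
\item[A)] For PRScCRM, $N\le35\,\theta^{-3}(\log Q)\,(\kappa\Lambda+E_N)$.
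\item[B)] If \eqref{defH} is changed so that $H_i^k=\{x:l_i^k(x)\le0\}$ also when $z^k\in C_i^k$, then $N\le8\,\theta^{-2}\kappa\Lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D_k=\dist(z^k,C^k)$. Lemma~\ref{lem:eb}, and Lemma~\ref{lem:descent} with $s=P_{C^k}(z^k)\in C^{k+1}$, give
\begin{equation}\label{Dk}
\mu D_k^2\le2\psi_k,\qquad D_{k+1}^2\le D_k^2-\theta^2\|d^k\|^2,\qquad\|z^{k+1}-z^k\|\le2D_k .
\end{equation}
Call step $k$ \emph{good} if $\|d^k\|^2\ge D_k^2/(4\kappa)$, and let $\Gamma$ be the number of good steps with $k<N$.

\medskip\noindent
\textbf{Step 1: There are few good steps.}
Let $g=\nabla f_{\ell(N)}(z^N)$. Since $C^N\subseteq A_N$, we have $D_N\ge\psi_N/\|g\|$. By \eqref{gradbounds}, $\|g\|^2\le2L(\psi_N+M)$. As $\psi_N>\eta_N$ and $\eta_N\le M$,
\[
D_N^2\ge\frac{\psi_N^2}{2L(\psi_N+M)}\ge\frac{\eta_N^2}{4LM}.
\]
On the other hand, \eqref{Dk} gives $D_N^2\le(2M/\mu)\exp(-\theta^2\Gamma/(4\kappa))$. Hence $\Gamma\le8\theta^{-2}\kappa\Lambda$.

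\medskip\noindent
\textbf{Step 2: Double steps are good.}
In a double step, $l_i^k(T_k(z^k))\le0$ for both $i$, by Lemma~\ref{lem:half}. Then \eqref{smooth} gives $F(T_k(z^k))+\eta_k\le\frac L2\|d^k\|^2$, and Lemma~\ref{lem:eb} gives
\[
D_k\le\|d^k\|+\sqrt\kappa\,\|d^k\|\le2\sqrt\kappa\,\|d^k\| .
\]
For the variant in B), this argument applies to every step, so $N=\Gamma$ and B) follows.

\medskip\noindent
\textbf{Step 3: The violation grows by at most the factor $Q$.}
If $z^k\notin C_i^k$, then $l_i^k(z^{k+1})\le(1-\lambda_k)l_i^k(z^k)\le\psi_k$. If $z^k\in C_i^k$, the step is single and has length $\lambda_k\psi_k/\|\nabla f_{\ell(k)}(z^k)\|$. In that case \eqref{gradbounds} gives $\|\nabla f_i(z^k)\|\le\sigma\|\nabla f_{\ell(k)}(z^k)\|$, so $l_i^k(z^{k+1})\le2\sigma\psi_k$. By \eqref{Dk}, $\frac L2\|z^{k+1}-z^k\|^2\le4\kappa\psi_k$. Therefore $\psi_{k+1}\le Q\psi_k$.

\medskip\noindent
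\textbf{Step 4: Most steps decrease the violation.}
Call $k<N$ \emph{regular} if step $k$ is not good, $\lambda_k\eta_k\le\eta_{k+1}$, and step $k+1$ is single. By Step~2, the number $P$ of other indices $k<N$ is at most $2\Gamma+E_N+1$.

Let $k$ be regular and $i=\ell(k)$. Step $k$ is single and $\lambda_k\le1$. By strict convexity,
\[
f_i(z^{k+1})+\eta_{k+1}>(1-\lambda_k)F(z^k)-\lambda_k\eta_k+\eta_{k+1}\ge0 .
\]
Thus $z^{k+1}\notin C_i^{k+1}$. Since step $k+1$ is single, it follows that $\ell(k+1)=i$. Also $\|d^k\|^2<D_k^2/(4\kappa)\le\psi_k/(2L)$, so
\[
\psi_{k+1}\le(1-\lambda_k)\psi_k+\frac L2\lambda_k^2\|d^k\|^2
\le\Bigl(1-\frac{\lambda_k}2\Bigr)^2\psi_k\le e^{-\theta}\psi_k .
\]
Together with Step~3, this gives $\eta_N<\psi_N\le MQ^Pe^{-\theta(N-P)}$. Hence
\[
N\le P+\theta^{-1}(P\log Q+\Lambda).
\]
Since $\theta<1$, $\log Q>1$, $\Lambda>1$, and $P\le17\theta^{-2}\kappa\Lambda+E_N$, we obtain A).
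\end{proof}

To make the bounds explicit, we use the following consequence of $\log x\le x-1$. For $a'\ge1$,
\begin{equation}\label{solve}
N\le a+a'\log(N+1)\quad\Longrightarrow\quad N\le2a+2a'\log(2a').
\end{equation}
Let $\eta_k=\nu/(k+1)^r$ with $0<r\le1$. Then $\Lambda\le\log(8\kappa M/\nu)+\log(N+1)$. For constant $\lambda<1$, the inequality $\eta_{k+1}/\eta_k\ge(k+1)/(k+2)$ gives $E_N\le1/(1-\lambda)$. Part A) now yields
\begin{equation}\label{logbound}
\NN(z^0)=O\bigl(\log(2M/\nu)\bigr),
\end{equation}
with a constant depending only on $\kappa$, $\sigma$, and $\lambda$.

The theorem gives two other ways to obtain \eqref{logbound}. The variant in B) satisfies it for every constant $\lambda\in(0,9/8)$. The original method satisfies it for $\lambda=1$ with the nonsummable staircase schedule $\eta_k=\nu\,2^{-\lfloor\log_2(k+1)\rfloor}$, for which $\eta_N\ge\nu/(N+1)$ and $E_N\le\log_2(N+1)$.

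\section{Lower Bounds for Nearly Tangent Sets}\label{sec:lower}

Let $n\ge2$. We write $z=(u,t)\in\R^{n-1}\times\R$ and $e=(0,1)$.

\begin{definition}[Tangent pair]
Functions $h_1,h_2$ satisfying \eqref{smooth} form a \emph{tangent pair} if $h_1(0)=h_2(0)=0$, $\nabla h_1(0)=-b_1e$, and $\nabla h_2(0)=b_2e$, with $b_1,b_2>0$.
\end{definition}

Any two externally tangent ellipsoids give such a pair after a rigid motion. In this section we fix a tangent pair and $r\in(0,1]$, and we take
\begin{equation}\label{family}
f_i=h_i-\delta,\qquad\eta_k=\frac{\nu}{(k+1)^r},\qquad0<\nu\le\delta .
\end{equation}
Then $0\in C^k$ for all $k$. Moreover, for each $z$, one of the numbers $\langle\nabla h_i(0),z\rangle$ is nonnegative. Thus, for both PRScCRM and PACA,
\begin{equation}\label{basic}
\|z^{k+1}\|\le\|z^k\|,\qquad F(z)+\delta\ge\frac\mu2\|z\|^2 .
\end{equation}
Let $b=\min\{b_1,b_2\}$, $\bar b=\max\{b_1,b_2\}$, and $\rho_0=b/(4L)$. For $\|z\|\le\rho_0$, Lipschitz continuity of the gradients gives
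\begin{equation}\label{local}
\begin{gathered}
\tfrac34b_i\le(-1)^i\partial_tf_i(z)\le\|\nabla f_i(z)\|\le\tfrac54b_i,\\
\|\nabla_uf_i(z)\|\le L\|z\|,\qquad\langle\nabla f_1(z),\nabla f_2(z)\rangle<0 .
\end{gathered}
\end{equation}

\subsection{The gap function}

The zigzag moves mostly in the variable $t$. To measure progress, we remove this variable by setting
\[
G(u)=\min_{t\in\R}F(u,t).
\]
This function is convex, and $G^\circ=G+\delta$ does not depend on $\delta$. A point $(u,t)$ with $G(u)>0$ is infeasible. Let $z^*(u)=(u,t^*(u))$ be the point at which the minimum is attained.

\begin{lemma}[Properties of the gap]\label{lem:gap}
For all $u,u'$, we have $\frac\mu2\|u\|^2\le G^\circ(u)\le\frac L2\|u\|^2$, $\|z^*(u)\|\le\sqrt\kappa\,\|u\|$, and
\begin{equation}\label{Glip}
|G(u)-G(u')|\le2L\max\{\|u\|,\|u'\|\}\,\|u-u'\| .
\end{equation}
If $z=(u,t)$, $\|z\|\le\rho_0/\sqrt\kappa$, and $\{i,j\}=\{1,2\}$, then $f_1=f_2=G(u)$ at $z^*(u)$, and
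\begin{equation}\label{seesaw}
\frac{f_j(z)-G(u)}{b_j}\le2\,\frac{(G(u)-f_i(z))_+}{b_i}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{basic} and \eqref{smooth},
\[
\frac\mu2\|z^*(u)\|^2\le G^\circ(u)\le F(u,0)+\delta\le\frac L2\|u\|^2,
\]
which proves the first two assertions. Let $a>0$, $\|u\|\le a$, and $0\ne p\in\partial G(u)$. Then $a\|p\|\le G^\circ(u+ap/\|p\|)\le2La^2$, which proves \eqref{Glip}.

For the last part, \eqref{local} holds on the segment from $z^*(u)$ to $z$. Since $\partial_tf_1$ and $\partial_tf_2$ do not vanish there, both functions attain the maximum at $z^*(u)$. By the mean value theorem,
\[
f_p(z)-G(u)=(-1)^p\,\tilde b_p\,(t-t^*(u)),\qquad\tfrac34b_p\le\tilde b_p\le\tfrac54b_p,\qquad p=1,2 .
\]
This gives \eqref{seesaw}, even with $5/3$ in place of $2$.
\end{proof}

\subsection{Short steps}

We next isolate the property shared by the slow methods. Let $z^k=(u^k,t^k)\notin C$ with $\|z^k\|\le\rho_0$. Let $i=\ell(k)$, let $j$ be the other index, and put
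\[
s_k=\frac{\psi_k}{\|\nabla f_i(z^k)\|},\qquad s_k'=\frac{(f_j(z^k)+\eta_k)_+}{\|\nabla f_j(z^k)\|},
\qquad G_k=G(u^k),\qquad q_k=G_k+\eta_k .
\]
Note that $q_k\le\psi_k$. By Lemma~\ref{lem:gap} and $\eta_k\le\delta$, we also have $q_k\le\frac L2\|z^k\|^2$.

\begin{definition}[Short steps and balanced iterates]
Step $k$ is \emph{short} if
\[
l_i^k(z^{k+1})\le0,\qquad\|z^{k+1}-z^k\|\le\frac98s_k,\qquad\|u^{k+1}-u^k\|\le\frac{2L}b\|z^k\|s_k .
\]
An iterate $z^k$ is \emph{balanced} if $G_k>0$ and $(f_p(z^k)+\eta_k)/b_p\le32q_k/b$ for $p=1,2$.
\end{definition}

\begin{lemma}\label{lem:short}
Let $z^k\notin C$ and $\|z^k\|\le\rho_0$. A single PRScCRM step with $\lambda_k\ge1$ is short. A PACA step with $s_k'\le s_k/20$ is short.
\end{lemma}

\begin{proof}
Write $s=s_k$ and $s'=s_k'$, and let $n_i,n_j$ be the normalized gradients. By \eqref{local}, their $u$-components have norm at most $4L\|z^k\|/(3b)$, and $\chi=-\langle n_i,n_j\rangle>0$. A single step equals $-\lambda_ksn_i$, which proves the first claim.

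The PACA step equals $-\beta v$, where $v=sn_i+s'n_j$ and $\beta=(s^2+s'^2)/\|v\|^2$. We have
\[
(s^2+s'^2)\langle n_i,v\rangle-s\|v\|^2=\chi s'(s^2-s'^2)\ge0 .
\]
Thus $\beta\langle n_i,v\rangle\ge s$, which is the first condition. Since $\|v\|\ge\frac{19}{20}s$, we have $\beta\|v\|\le\frac{401}{380}s\le\frac98s$ and $\beta\le\frac{401}{361}\le\frac98$. The last condition follows from $\frac98\cdot\frac{21}{20}\cdot\frac43<2$.
\end{proof}

Put $K_1=1000(L/b)^2$, and choose $\rho>0$ so small that
\begin{equation}\label{rho}
\rho\le\frac{\rho_0}{\sqrt\kappa},\qquad\omega:=K_1\rho^2\le\frac b{100\,\bar b}.
\end{equation}

\begin{lemma}[Effect of a short step]\label{lem:one}
Let $\|z^k\|\le\rho$, let $z^k$ be balanced, and let step $k$ be short. With $i=\ell(k)$,
\begin{gather}
s_k\le43q_k/b,\qquad Ls_k^2\le\omega q_k,\label{one1}\\
|G_{k+1}-G_k|\le K_1\|z^k\|^2q_k\le q_k/6,\qquad q_k\le3q_{k+1},\label{one2}\\
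f_i(z^{k+1})+\eta_k\le l_i^k(z^{k+1})+Ls_k^2\le\omega q_k .\label{one3}
\end{gather}
If $G_{k+1}>0$, then $z^{k+1}$ is balanced.
\end{lemma}

\begin{proof}
By \eqref{local}, $s_k\le\frac43\psi_k/b_i\le43q_k/b$. Combining this with $q_k\le\frac L2\rho^2$ gives \eqref{one1}. By \eqref{Glip} and \eqref{basic},
\[
|G_{k+1}-G_k|\le2L\|z^k\|\cdot\frac{2L}b\|z^k\|s_k\le172(L/b)^2\|z^k\|^2q_k .
\]
Since $G_k>0$ and $\eta_{k+1}\ge\eta_k/2$, we get $q_{k+1}\ge q_k/2-q_k/6=q_k/3$. This proves \eqref{one2}. Inequality \eqref{one3} follows from \eqref{smooth} and $\frac12(\frac98)^2<1$.

By \eqref{one2} and \eqref{one3}, $f_i(z^{k+1})+\eta_{k+1}\le3\omega q_{k+1}$, which gives the balance condition for $i$. By convexity, $f_i(z^{k+1})+\eta_k\ge\psi_k-\frac98\psi_k$. Hence
\[
G_{k+1}-f_i(z^{k+1})\le G_{k+1}+\eta_k+\frac{\psi_k}8\le\frac76q_k+\frac{\psi_k}8 .
\]
Using \eqref{seesaw} and $\psi_k/b_i\le32q_k/b$, we conclude that
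\[
\frac{f_j(z^{k+1})+\eta_{k+1}}{b_j}\le\frac{q_{k+1}}b+\Bigl(\frac73+8\Bigr)\frac{q_k}b\le\frac{32q_{k+1}}b .\qedhere
\]
\end{proof}

\subsection{Slow termination}

It remains to show that short steps persist and that the gap then stays positive for a long time.

\begin{theorem}[Lower bounds for PRScCRM and PACA]\label{thm:lower}
Fix a tangent pair, $r\in(0,1]$, and $\varepsilon\in(0,1/8)$. There are $c,\delta_0>0$ and a nonempty open set $U\subset\R^n$, depending only on these data, such that for \eqref{family} with $\delta\le\delta_0$,
\[
\NN(z^0)\ge\frac c\delta\log\frac1\nu
\]
in each of the following cases:
\begin{itemize}
\item[A)] the method is PRScCRM \eqref{iter} with all $\lambda_k\ge1+\varepsilon$, and $z^0\in U$;
\item[B)] the method is PACA, and $z^0\in U$;
\item[C)] the method is PRScCRM \eqref{iter} with all $\lambda_k\ge1$, and $z^0$ is a suitable point of norm $O(\sqrt\delta)$, which depends on $\delta$ and $\nu$ but not on $(\lambda_k)$.
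\end{itemize}
\end{theorem}

\begin{proof}
Choose $\rho$ as in \eqref{rho} with also $\omega\le\varepsilon$. Constants implied by $O(\cdot)$ depend only on the fixed data. Since $\nu\le\delta\le\delta_0$, decreasing $\delta_0$ makes both $\delta$ and $\nu$ small. Define
\[
K_2=\frac{130K_1\bar b}{\mu b},\qquad W=\nu^{-r/4},\qquad\gamma=\nu\delta^rW,\qquad
J=\Bigl\lfloor\frac{\log W}{4K_2\delta}\Bigr\rfloor .
\]
For small $\delta_0$ we have $J\ge1$, $K_2\delta\le1/2$, and $\gamma\le\delta^{1+3r/4}\le2\delta/3$. We show that $z^0,\dots,z^J$ are balanced, and hence infeasible. This proves the theorem with $c=r/(16K_2)$. Every starting point below has norm at most $\rho$, and by \eqref{basic} so does every iterate.

\medskip\noindent
\textbf{Step 1: The gap changes slowly.}
Suppose that $\gamma\le G_p\le\delta$ and $p<k\le p+J$. Suppose also that $z^p,\dots,z^{k-1}$ are balanced and that the steps from them are short. We claim that
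\begin{equation}\label{Grange}
0<G_k\le2W^{1/4}G_p .
\end{equation}
Since $q_p\le2\delta$, balance gives $F(z^p)\le64\bar b\delta/b$. By \eqref{basic}, $K_1\|z^a\|^2\le K_2\delta$ for $a\ge p$. Thus \eqref{one2} gives
\[
|G_{a+1}-G_a|\le K_2\delta\,(G_a+\eta_a),\qquad p\le a<k .
\]
We have $(1-K_2\delta)^J\ge e^{-2K_2\delta J}\ge W^{-1/2}$ and $(1+K_2\delta)^J\le W^{1/4}$. Since $(\eta_a)$ decreases, it follows that
\[
W^{-1/2}G_p-S\le G_k\le W^{1/4}(G_p+S),\qquad S=K_2\delta\sum_{a<J}\eta_a .
\]
Using $(a+1)^{-r}\le J^{1-r}/(a+1)$ for $a<J$, and $\delta\ge\nu$, we obtain
\[
S\le K_2\delta\nu J^{1-r}(1+\log J)=O\bigl(\nu\delta^r\log^2(1/\nu)\bigr).
\]
For small $\delta_0$, therefore, $S\le\frac12\nu\delta^rW^{1/2}=\frac12W^{-1/2}\gamma$. This proves \eqref{Grange}.

\medskip\noindent
\textbf{Step 2: The set $U$.}
Let
\[
U=\{z=(u,t):\ \|z\|<\rho,\ \ G^\circ(u)>2\delta_0,\ \ -G^\circ(u)<h_1(z)<0\}.
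\]
This set is open. Fix a small $u\ne0$ and move from $z^*(u)$ in the direction $e$. By \eqref{local}, $h_1$ decreases from $G^\circ(u)>0$ at a rate of at least $3b/4$. It reaches $-G^\circ(u)/2$ within a distance $O(\|u\|^2)$. Hence $U\ne\varnothing$ for small $\delta_0$.

Let $z^0\in U$. Then $G_0>G^\circ(u^0)/2>\delta$ and $f_1(z^0)+\eta_0\le h_1(z^0)<0$. Moreover $G_0-f_1(z^0)<2G^\circ(u^0)<4G_0$, so \eqref{seesaw} gives $(f_2(z^0)+\eta_0)/b_2\le9q_0/b$. Thus $z^0$ is balanced, $\ell(0)=2$, and $s_0'=0$.

\medskip\noindent
\textbf{Step 3: Cases A) and B).}
Consider the property that $z^k$ is balanced and that $s_k'=0$ in case A), or $s_k'\le s_k/20$ in case B). It holds for $k=0$. When it holds, step $k$ is short by Lemma~\ref{lem:short}. We check that it passes to $k+1$ whenever $G_{k+1}>0$. Balance follows from Lemma~\ref{lem:one}. Let $i=\ell(k)$.

In case A), $l_i^k(z^{k+1})=(1-\lambda_k)\psi_k\le-\varepsilon q_k$. By \eqref{one1} and \eqref{one3},
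\[
f_i(z^{k+1})+\eta_{k+1}\le(\omega-\varepsilon)q_k\le0 .
\]
Hence $\ell(k+1)\ne i$ and $s'_{k+1}=0$.

In case B), $f_i(z^{k+1})+\eta_{k+1}\le3\omega q_{k+1}<\psi_{k+1}$, so again $\ell(k+1)\ne i$. By \eqref{local}, $s'_{k+1}\le4\omega q_{k+1}/b$ and $s_{k+1}\ge4q_{k+1}/(5\bar b)$. Their ratio is at most $5\omega\bar b/b\le1/20$.

While $G_k>\delta$, we have $q_k\le2G_k$, and \eqref{one2} gives $G_{k+1}\ge\frac23G_k>0$. If $G_k>\delta$ for all $k$, every iterate is balanced. Otherwise, the first $p$ with $G_p\le\delta$ satisfies $G_p\ge2\delta/3\ge\gamma$. Step~1 then continues the induction up to $k=p+J$.

\medskip\noindent
\textbf{Step 4: Case C).}
By continuity and Lemma~\ref{lem:gap}, there is $u^0$ with $G(u^0)=\gamma$ and $\|u^0\|^2\le4\delta/\mu$. Move from $z^*(u^0)$ in the direction $e$ until $f_1=-\eta_0$, and call the resulting point $z^0$. By \eqref{local}, the distance moved is $O(\delta)$, so $\|z^0\|=O(\sqrt\delta)$. By \eqref{seesaw}, $(f_2(z^0)+\eta_0)/b_2\le3q_0/b$. Thus $z^0$ is balanced and step $0$ is single.

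Suppose that $k<J$, that $z^0,\dots,z^k$ are balanced, and that the steps from them are single, hence short. Step~1 with $p=0$ and Lemma~\ref{lem:one} show that $z^{k+1}$ is balanced. For $i=\ell(k)$, \eqref{one1} and \eqref{one3} give
\begin{equation}\label{drift}
f_i(z^{k+1})+\eta_{k+1}\le L(43/b)^2q_k^2-(\eta_k-\eta_{k+1}).
\end{equation}
We have $\eta_k-\eta_{k+1}\ge r\nu(k+2)^{-1-r}\ge\frac r4\nu(k+1)^{-1-r}$. By \eqref{Grange}, $G_k\le2\nu\delta^rW^{5/4}$. Consequently,
\[
\frac{q_k^2}{\eta_k-\eta_{k+1}}
\le\frac8r\Bigl(4\nu\delta^{2r}W^{5/2}J^{1+r}+\nu J^{1-r}\Bigr)
=O\bigl(\nu\delta^{r-1}W^{5/2}\log^2(1/\nu)\bigr).
\]
Since $\delta^{r-1}\le\nu^{r-1}$, this is $O(\nu^{3r/8}\log^2(1/\nu))$. For small $\delta_0$, the right-hand side of \eqref{drift} is therefore negative. Thus $z^{k+1}\in C_i^{k+1}$ and step $k+1$ is single, which completes the induction.
\end{proof}

We can now state the sharp result.

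\begin{theorem}[Worst-case termination time]\label{thm:sharp}
Fix a tangent pair, $r\in(0,1]$, $R>0$, and a constant relaxation parameter $\lambda\in(0,9/8)$. For \eqref{family} with $\delta$ sufficiently small, PRScCRM satisfies
\[
\sup_{\|z^0\|\le R}\NN(z^0)=
\begin{cases}
\Theta\bigl(\log(1/\nu)\bigr),&0<\lambda<1,\\[2pt]
\Theta\bigl(\delta^{-1}\log(1/\nu)\bigr),&1\le\lambda<9/8 .
\end{cases}
\]
The implied constants do not depend on $\delta$ or on $\nu\in(0,\delta]$.
\end{theorem}

\begin{proof}
Let $\lambda<1$. Since $\nabla h_i(0)\ne0$, we have $\min h_i<0$. The numbers $m_i=\delta-\min h_i$ therefore stay in a compact subset of $(0,\infty)$ as $\delta\to0$. Hence $\sigma$ and $M$ are bounded, and \eqref{logbound} gives the upper bound.

For the lower bound, take $\|z^0\|=\min\{R,\rho_0\}$. By \eqref{basic}, $F(z^0)\ge\frac\mu4\|z^0\|^2$ for small $\delta$. By \eqref{local} and Lemma~\ref{lem:half}, $T_k(z^k)\in\partial A_k$ at every step. Convexity gives $F(z^{k+1})\ge F(z^k)-\lambda\psi_k$, and so
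\[
F(z^{k+1})+\nu\ge(1-\lambda)\bigl(F(z^k)+\nu\bigr).
\]
Termination at time $N$ thus requires $(1-\lambda)^NF(z^0)\le\nu$.

Now let $\lambda\ge1$. The lower bound is Theorem~\ref{thm:lower}\,C). For the upper bound, let $z^0,\dots,z^N\notin C$ and $D_k=\dist(z^k,C^k)$. Put $\tau=\psi_k/(F(z^k)+\delta)\in(0,1]$. By convexity, $(1-\tau)z^k\in C^k$. By \eqref{basic},
\[
F(z^k)+\delta\ge\max\Bigl\{\delta,\frac\mu2\|z^k\|^2\Bigr\}\ge\|z^k\|\sqrt{\mu\delta/2}.
\]
Hence $D_k\le\tau\|z^k\|\le\psi_k\sqrt{2/(\mu\delta)}$. The gradients at the iterates have norm at most $V=\bar b+LR$, so $\|d^k\|\ge\psi_k/V$ and $D_N\ge\eta_N/V$. Now \eqref{Dk} yields
\[
\frac{\eta_N^2}{V^2}\le D_N^2\le R^2\exp\Bigl(-\frac{\theta^2\mu\delta N}{2V^2}\Bigr).
\]
By \eqref{solve} and $\delta\ge\nu$, we obtain $N=O(\delta^{-1}\log(1/\nu))$.
\end{proof}

\section{Large Perturbations and Three Sets}\label{sec:examples}

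The logarithmic bound \eqref{logbound} assumes two constraints and a feasible initial tightened problem. Neither assumption can be dropped, even for balls.

\begin{proposition}[Large perturbations]\label{prop:large}
In $\R^2$, let $f_i(u,t)=u^2+t^2+2(-1)^it-\delta$ with $\delta>0$. Let $\eta_k=\nu/(k+1)^r$ with $0<\nu\le1/2$ and $0<r\le1$, and let $\lambda\in(0,9/8)$ be constant. For some $z^0$ with $\|z^0\|\le1$, the first $\lfloor(\lambda^2\nu/(40\delta))^{1/r}\rfloor$ iterates of PRScCRM are well defined and infeasible.
\end{proposition}

\begin{proof}
Let $p$ be the last index with $\eta_p\ge40\delta/\lambda^2$. If there is none, there is nothing to prove. For $k\le p$, we have $c_k:=\eta_k-\delta>36\delta/\lambda^2$, and therefore
\[
I_k:=\Bigl[\tfrac\lambda6\sqrt{c_k},\ \sqrt{\lambda c_k/(2-\lambda)}\Bigr]\subset(\sqrt\delta,1).
\]
At $z^k=(u,0)$ with $|u|\in I_k$, both constraints are violated. The gradients $(2u,\pm2)$ are linearly independent and have negative inner product. Lemma~\ref{lem:half} gives
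\[
z^{k+1}=(-\phi_k(u),0),\qquad\phi_k(u)=\frac{\lambda c_k}{2u}-\Bigl(1-\frac\lambda2\Bigr)u .
\]
The odd function $\phi_k$ vanishes at the right endpoint of $I_k$ and is at least $2\sqrt{c_k}$ at the left endpoint. Hence $\phi_k(I_k)\supseteq I_{k+1}$ for $k<p$. Working backward from any $x_p\in I_p$, choose $x_k\in I_k$ with $\phi_k(x_k)=x_{k+1}$. The points $z^k=((-1)^kx_k,0)$, $0\le k\le p$, are then infeasible iterates of the method.
\end{proof}

\begin{proposition}[Three balls]\label{prop:three}
Let $e_1,e_2,e_3\in\{0\}\times\R^2\subset\R^3$ be unit vectors with sum zero. Let $f_i(z)=\|z-e_i\|^2-1-\delta$ and $\eta_0\le\delta\le1/64$. For any relaxation parameters as in \eqref{iter} and any choice of the second constraint, PRScCRM started at $z^0=(2\sqrt\delta,0,0)$ has $\NN(z^0)\ge\theta^2/(384\,\delta)$.
\end{proposition}

\begin{proof}
Write $\Delta^k=z^{k+1}-z^k$, and let $u^k$ be the first coordinate of $z^k$. Lemma~\ref{lem:descent} with $s=0$ gives $\|z^k\|\le2\sqrt\delta\le1/4$ and $\sum_k\|\Delta^k\|^2\le6\delta/\theta^2$. By Lemma~\ref{lem:half},
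\[
\Delta^k=(\alpha+\beta)z^k-(\alpha e_i+\beta e_j)
\]
for some $i\ne j$ and $\alpha,\beta\in\R$. Since $\|\alpha e_i+\beta e_j\|\ge|\alpha+\beta|/2$, we get $\|\Delta^k\|\ge|\alpha+\beta|/4$. Hence $|u^{k+1}-u^k|\le8\sqrt\delta\,\|\Delta^k\|$. The mean of the three constraints is $\|z\|^2-\delta$, so $z^N\in C$ forces $u^N\le\sqrt\delta$. By the Cauchy--Schwarz inequality, $1\le8\sum_{k<N}\|\Delta^k\|\le8\sqrt{6N\delta}/\theta$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For two nearly tangent smooth strongly convex constraints, with perturbations $\nu/(k+1)^r$ not exceeding the Slater margin $\delta$, the worst-case termination time of PRScCRM jumps by a factor of order $1/\delta$ at $\lambda=1$. Among constant parameters in $(0,9/8)$, exactly those below $1$ give a logarithmic bound. Over-relaxed PRScCRM and PACA are slow on a fixed open set. This is consistent with the slow runs in \cite[Table~4]{GBH}, although those instances have more than two constraints and are not covered by Theorem~\ref{thm:lower}. For two such constraints, keeping the linearization of a satisfied constraint removes the slowdown of PRScCRM throughout the relaxation range.

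We have not determined how large the set of slow starting points is when $\lambda=1$, nor the termination time from typical starting points when $\nu$ is much larger than $\delta$. Both questions are left for future work.

\end{document}
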